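\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Noise levels at which percolation detects an object}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The percolation method of object detection thresholds a noisy image and looks for a large black cluster on the triangular lattice. It is known to find objects with a solid interior at every noise level. We ask at which noise levels it finds an arbitrary object. More noise can help, and for a periodic texture success and failure can alternate any number of times. The sets of noise levels on which the method can have exponential accuracy are precisely the $F_\sigma$ sets. These are also the possible sets of noise levels at which one fixed infinite picture has an infinite black cluster. For strong noise we prove a majority law: a texture that is fine compared with the correlation length is detected if its density is above $1/2$ and missed if its density is below $1/2$. The length scale in this law is optimal up to a constant factor.
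\end{abstract}

\section{Introduction}

Many objects in images have no solid interior. A printed halftone consists of separate dots, while a mesh or a porous material is full of holes. A detection method that is meant to work without knowledge of the shape will meet such objects, and one would like to know how much noise it tolerates for each of them.

We study this for the method of \citet{LWD}, which thresholds the image at $1/2$, regards the pixels as sites of the triangular lattice, and reports an object if there is a large black cluster. With symmetric noise, a pixel comes out black with probability $1-q$ on the object and $q$ off it, for some $q<1/2$. The critical probability of the lattice is $1/2$, so an object containing a large solid square is found whatever the value of $q$.

For other objects the noise acts in two directions: it cuts black connections inside the object and creates black connections across its gaps. \emph{Given an object, what can the set of noise levels at which it is detected look like?} One might expect an interval starting at zero. We determine all the possibilities, and we find the law that takes over when the noise is strong.

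\subsection{Related work}

Consistency of the largest cluster test for objects with a solid part is proved in \citet{LWD} and \citet{LW}. \citet{ACG} analyse the test for cubes and paths, with subcritical, critical and supercritical thresholds. To our knowledge, the question above has not been considered. It is well known that noise can lift a weak signal over a threshold \citep{GHJM}. That mechanism is absent here, since without noise the thresholded image is exact.

Independent flips of a planar configuration appear in \citet{HM}, who use wide roads to make infinite clusters survive the flips. \citet{BT} study noise that only adds connections. The idea of building sharp switches from unreliable contacts goes back to \citet{MS}, and \citet{DZ} relate it to planar percolation. Our first construction uses wide roads and amplification in the same spirit.

Our result for strong noise rests on the near-critical theory of \citet{Kesten87}, as extended to inhomogeneous measures by \citet{Nolin}, and on the factorization theorem of \citet{SS}. \citet{GPS13,GPS18} construct near-critical scaling limits for constant and linearly varying parameters. Their description by pivotal measures suggests that only local averages of the parameter should matter. We prove this for crossing probabilities, with a parameter that may oscillate arbitrarily from site to site. The usual way to compare inhomogeneous and homogeneous percolation is local surgery, as in \citet{AG} and recently \citet{BSSS}. It compares pivotal probabilities only up to a constant factor, and so cannot identify the density $1/2$.

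\subsection{Main contributions}

We first show that detection can be prescribed freely. For any two disjoint compact sets of noise levels, some periodic texture is detected on the first and missed on the second, with exponentially small error probabilities (Theorem \ref{T1}). This leads to a complete answer to our question: the possible sets are exactly the countable unions of closed sets (Theorem \ref{T2}).

We then show that such behaviour needs either structure on the scale of the correlation length or a density close to $1/2$. On finer textures the method takes a majority vote, and the connectivity of the object plays no role (Theorem \ref{T3}). As a consequence, after adding noise on purpose, the solid square required by \citet{LWD} can be replaced by a square that is only slightly more than half full (Corollary \ref{C1}).

\subsection{Outline}

Section \ref{S2} gives the model, and Section \ref{S3} translates it into percolation. The algorithm and the results are stated in Section \ref{S4} and illustrated in Section \ref{S5}. The proofs are in Section \ref{S6}.

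\section{Statistical model}\label{S2}

The screen is $[1,N]^2\subset\Z^2$, and an \emph{object} is any subset $O$ of it. At each pixel $x$ we observe
\[
Y_x=\mathbf 1_O(x)+\sigma\varepsilon_x ,
\]
where the $\varepsilon_x$ are i.i.d.\ and symmetric. The null hypothesis is $O=\emptyset$. We assume
\[
\langle\mathbf A\rangle\qquad P(\sigma\varepsilon_x=1/2)=0
\quad\text{and}\quad q:=P(\sigma\varepsilon_x>1/2)\in(0,1/2).
\]
The noise will enter only through $q$, which we call the \emph{noise level}. For Gaussian noise, $\sigma\mapsto q$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,1/2)$.

Objects will be cut out of infinite pictures. A \emph{picture} is a set $K\subset\Z^2$. It is \emph{periodic} if it is invariant under $n\Z^2$ for some $n\ge1$.

\section{Thresholding and percolation for general pictures}\label{S3}

\subsection{Thresholding}

Colour $x$ black if $Y_x\ge1/2$ and white otherwise. For a picture $K$, the result has the product law $P^K_q$, under which a site is black with probability $1-q$ if it belongs to $K$ and with probability $q$ if it does not. This law is stochastically increasing in $K$. Replacing $K$ by its complement exchanges the colours.

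If we then reverse each colour independently with probability $q_*<1/2$, we obtain $P^K_{\tilde q}$, where
\begin{equation}\label{flip}
1-2\tilde q=(1-2q)(1-2q_*).
\end{equation}
So a higher noise level can always be simulated from a lower one, and the information in the thresholded image decreases with $q$.

\subsection{Percolation}

The triangular lattice $\T$ has vertex set $\Z^2$ and steps $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$. Exchanging the coordinates is an automorphism. Paths and clusters refer to $\T$ unless stated otherwise. We write $|x|$ for the maximum norm and $\Lambda(x,r)=\{y:|y-x|\le r\}$. An $a\times b$ rectangle has $a$ columns and $b$ rows of sites.

For an integer $r\ge0$, let $W(x,r)$ be the event that a white path joins $x$ to a site at distance $r$ from $x$. It depends only on $\Lambda(x,r)$ and shrinks as $r$ grows.

\begin{definition}
A picture $K$ is \emph{visible} on a set $A\subset(0,1/2)$ if there are $C,c>0$ such that, for all $q\in A$, the measure $P=P^K_q$ satisfies
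\begin{equation}\label{decay}
P(W(x,r))\le Ce^{-cr}
\end{equation}
for all $x$ and $r$. It is \emph{invisible} on $A$ if the same holds with black paths in place of white ones, that is, if $\Z^2\setminus K$ is visible on $A$.
\end{definition}

By exponential decay in the subcritical phase \citep[Theorem 5.1]{Kesten82}, the picture $\Z^2$ is visible and the empty picture is invisible on $(0,b]$, for every $b<1/2$.

The \emph{correlation length} $L(q)$ is the least $n\ge1$ such that $[0,n]^2$ has a black left-right crossing with $P_q^\emptyset$-probability at most $1/4$. It is finite and nondecreasing on $(0,1/2)$, and $L(q)=(1/2-q)^{-4/3+o(1)}$ as $q\uparrow1/2$ \citep{SW}. For Gaussian noise this reads $L=\sigma^{4/3+o(1)}$.

\section{Object detection}\label{S4}

Fix integers $\varphi=\varphi(N)\le N$ with $\varphi(N)/\log N\to\infty$. The procedure of \citet{LWD}, which takes $O(N^2)$ operations, is the following.

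\begin{quote}
\textbf{Algorithm 1.}\\
\textsf{Step 1.} Threshold the image at $1/2$.\\
\textsf{Step 2.} Compute the black clusters of the screen.\\
\textsf{Step 3.} Report an object if some cluster has at least $\varphi(N)$ pixels.
\end{quote}

Let $\beta_N(O,q)$ be the probability that it reports an object. The next statement explains the words visible and invisible.

\begin{proposition}\label{P1}
Let $K$ be visible on $A$ and invisible on $B$. There are $c_1>0$ and $N_0$, depending only on the function $\varphi$ and the constants in \eqref{decay}, such that for $N\ge N_0$:
\begin{enumerate}
\item If $O\supset K\cap G$ for some $\varphi\times\varphi$ square $G$ in the screen, then $\beta_N(O,q)\ge1-\exp(-c_1\varphi^{4/3})$ for all $q\in A$.
\item If $O\subset K$, then $\beta_N(O,q)\le\exp(-c_1\varphi)$ for all $q\in B$.
\end{enumerate}
\end{proposition}

The cases $K=\Z^2$ and $K=\emptyset$ give the exponential error bounds of \citet{LWD}. Part 2 says that an invisible picture is missed even when it extends over the whole screen.

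\begin{theorem}\label{T1}
Let $A$ and $B$ be disjoint compact subsets of $(0,1/2)$.
\begin{enumerate}
\item There is a periodic picture $K$ that is visible on $A$ and invisible on $B$.
\item For every $\delta>0$ there is a periodic set $M$ of density less than $\delta$ such that every picture that agrees with $K$ on $M$ is visible on $A$ and invisible on $B$.
\end{enumerate}
\end{theorem}

Thus a periodic picture can vanish and reappear any prescribed number of times as the noise grows. Any picture can be made to do so by retouching an arbitrarily small fraction of its pixels.

Say that Algorithm 1 has \emph{exponential accuracy} at $q$ for a sequence of objects $O_N$ if there is $c>0$ such that $1-\beta_N(O_N,q)\le e^{-c\varphi(N)}$ for all large $N$.

\begin{theorem}\label{T2}
For a set $S\subset(0,1/2)$ the following are equivalent.
\begin{enumerate}
\item $S$ is an $F_\sigma$ set, that is, a countable union of closed sets.
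\item There are objects $O_N$ for which Algorithm 1 has exponential accuracy at $q$ if and only if $q\in S$.
\item There is a picture $K$ that has an infinite black cluster $P^K_q$-almost surely if and only if $q\in S$.
\end{enumerate}
The objects in 2 can be chosen so that $\liminf_N\beta_N(O_N,q)=0$ for every $q\notin S$.
\end{theorem}

Compact sets stay away from $q=1/2$. Near that point a fixed periodic picture is subject to a constraint, which is a special case of the next theorem.

\begin{theorem}\label{T3}
For every $\delta\in(0,1/2)$ there are constants $0<\eta<\eta'<\infty$ such that the following holds for all $q\in(0,1/2)$.
\begin{enumerate}
\item If $1\le m\le\eta L(q)$ and $K$ contains at least $(1/2+\delta)m^2$ pixels of every $m\times m$ square, then $K$ is visible at $q$. The constants in \eqref{decay} depend only on $q$ and $\delta$.
\item If $1\le m\le\eta L(q)$ and $K$ contains at most $(1/2-\delta)m^2$ pixels of every $m\times m$ square, then $K$ is invisible at $q$.
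\item For some $m\le\eta'L(q)$, there is a periodic picture that contains at least $(1-\delta)m^2$ pixels of every $m\times m$ square and is invisible at $q$.
\end{enumerate}
\end{theorem}

In particular, at all sufficiently high noise levels a periodic picture is visible if its density exceeds $1/2$, and invisible if its density is below $1/2$. By \eqref{flip} we can always make the noise strong ourselves. This allows us to replace the solid square by the following condition.

\medskip\noindent
$\langle\mathbf B_{m,\delta}\rangle$\quad The screen contains a $\varphi\times\varphi$ square $G$ such that every $m\times m$ subsquare of $G$ has at least $(1/2+\delta)m^2$ pixels in $O$.

\begin{corollary}\label{C1}
Given $m\ge1$ and $\delta\in(0,1/2)$, choose $q_*<1/2$ with $\eta L(q_*)\ge m$. After Step 1 of Algorithm 1, reverse each colour independently with probability $q_*$. Then for every noise level $q$ there is $c>0$ such that, for all large $N$, the probability of false detection is at most $e^{-c\varphi}$, and every object satisfying $\langle\mathbf B_{m,\delta}\rangle$ is missed with probability at most $\exp(-c\varphi^{4/3})$.
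\end{corollary}

\begin{remark}
Invisibility concerns Algorithm 1, whose cutoff $\varphi\gg\log N$ is valid for all noise levels at once. An invisible object may well be found by other tests. Our periods in Theorem \ref{T1} are very large, and $\eta$ comes from a compactness argument, so we make no claim about screens of practical size.
\end{remark}

\section{Example}\label{S5}

Let $K$ consist of the pixels with neither coordinate divisible by $4$. This is a halftone of separate $3\times3$ dots, with density $9/16$. For small $q$ it is invisible. Indeed, a $4\times12$ rectangle contains a completely white column with probability at least $(1-q)^{12}$, and Lemma \ref{L1} below applies with the colours exchanged. By Theorem \ref{T3}, $K$ is visible at all $q$ close enough to $1/2$. So Algorithm 1 misses the dots in a clean image and finds them in a very noisy one. The complement of $K$ is a connected mesh of density $7/16$, and it behaves in the opposite way.

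At density exactly $1/2$ neither conclusion need hold. The complement of a chessboard is a translate of it, so the chessboard is visible at $q$ if and only if it is invisible at $q$. It cannot be both, because every square is crossed by one of the colours.

Finally, take Gaussian noise. By Theorem \ref{T2}, some picture has an infinite black cluster exactly when $\sigma$ is rational. No picture has one exactly when $\sigma$ is irrational, since by Baire's theorem the irrationals do not form an $F_\sigma$ set.

\section{Proofs}\label{S6}

We use the following planar facts \citep[Chapter 2]{Kesten82}. In a rectangle of $\T$, every left-right path shares a site with every top-bottom path, and there is either a black left-right crossing or a white top-bottom crossing. Call $z,z'\in\Z^2$ \emph{$*$-adjacent} if $|z-z'|=1$. A subset of a rectangle of $\Z^2$ contains a left-right path with horizontal and vertical steps unless its complement contains a top-bottom $*$-path.

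We begin with a standard finite-size criterion.

\begin{lemma}\label{L1}
There is an absolute constant $\delta_0>0$ with the following property. Let $P$ be a product measure under which every $u\times3u$ and every $3u\times u$ rectangle has a white crossing in the short direction with probability at most $\delta_0$. Then, for all $x$ and $k$, the white cluster of $x$ has at least $k$ sites with probability at most $e^{9-k/u^2}$.
\end{lemma}

\begin{proof}(Lemma \ref{L1})
Partition $\Z^2$ into $u\times u$ squares. The frame between such a square and the concentric $3u\times3u$ square is a union of four rectangles as in the statement. Call the square bad if one of the four has a short white crossing.

We may assume $k>9u^2$. Then all squares met by a white cluster of at least $k$ sites are bad. So the square of $x$ lies in a $*$-connected set of $j=\lceil k/u^2\rceil$ bad squares. There are at most $C_0^j$ candidate sets, with $C_0$ absolute, and each has at least $j/9$ members with disjoint frames. The probability is thus at most $C_0^j(4\delta_0)^{j/9}$, which is at most $e^{-j}$ for small $\delta_0$.
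\end{proof}

Conversely, \eqref{decay} bounds the probability of a short white crossing by $3uCe^{-c(u-1)}$. Hence $K$ is visible on $A$ if and only if the measures $P_q^K$, $q\in A$, satisfy the hypothesis of Lemma \ref{L1} with a common $u$.

\begin{proof}(Proposition \ref{P1})
By monotonicity in the picture, it is enough to work under $P^K_q$, using only sites of $G$ in part 1.

I. Let $\rho=\lceil(2\varphi)^{1/3}\rceil$ and $b=\rho^2$. Cut a $b\times b$ square into $\rho$ horizontal bands of height $\rho$. For large $N$, a band lacks a black left-right crossing with probability at most $bCe^{-c(\rho-1)}\le e^{-c\rho/2}$, independently of the other bands. So, outside an event of probability at most
\[
2^\rho e^{-cb/4}+bCe^{-c(b-1)}\le e^{-cb/5},
\]
at least half of the bands are crossed and the square has a black top-bottom crossing. These crossings lie in one cluster with at least $\rho b/2\ge\varphi$ sites. Since $G$ contains $\lfloor\varphi/b\rfloor^2$ disjoint $b\times b$ squares, part 1 follows.

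II. Lemma \ref{L1} with the colours exchanged gives $\beta_N\le N^2e^{9-\varphi/u^2}$. Part 2 follows because $\varphi/\log N\to\infty$.
\end{proof}

We shall paste different pictures together. Even if two pictures are visible, a white path might run along the seam between them. The next two lemmas exclude this. Call a site $x$ \emph{$t$-safe} if $W(x,t)$ does not occur. Black sites are $t$-safe for every $t$.

\begin{lemma}\label{L2}
Given $C,c>0$ and $q_0\in(0,1)$, there is $\kappa>0$ with the following property. Let $w,t,h\ge1$ be integers, let $R=[-2t,w+1+2t]\times[1,h]$, and call $V=[1,w]\times[1,h]$ the wall. Let $P$ be a product measure such that
\begin{enumerate}
\item[(a)] every site is black with probability at least $q_0$;
\item[(b)] \eqref{decay} holds whenever $\Lambda(x,r)\subset R\setminus V$;
\item[(c)] every $w\times2w$ rectangle in $V$ has a black left-right crossing with probability at least $v$.
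\end{enumerate}
Then, with probability at least $1-\exp(-\kappa v\lfloor h/(2w+2t)\rfloor)$, $R$ contains a path of $t$-safe sites from column $-t$ to column $w+1+t$.
\end{lemma}

\begin{proof}(Lemma \ref{L2})
Consider a slab of $2w+2t$ consecutive rows of $R$, and reveal the colours of its wall sites. With probability at least $v$, the wall has a black crossing within the central $2w$ rows. Choose one by a fixed rule, and let $(1,y')$ and $(w,y)$ be its ends.

Put $x_j=(w+1+j,y)$ for $0\le j\le t$. The box $\Lambda(x_j,j)$ lies in the slab, to the right of the wall. The event that $x_j$ is $j$-safe is increasing in the set of black sites, and has probability at least $\max(q_0,1-Ce^{-cj})$. By the FKG inequality, all these events hold with conditional probability at least
\[
\kappa^{1/2}:=\prod_{j\ge0}\max(q_0,1-Ce^{-cj})>0 .
\]
The same argument applies, independently, to the sites $(-j,y')$ on the left. If both sides succeed, the two horizontal segments and the crossing form the required path. So a slab succeeds with probability at least $\kappa v$, and disjoint slabs do so independently.
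\end{proof}

For integers $1\le w<n$, the \emph{$(n,w)$-mosaic} has \emph{blocks} $nz+[1,n]^2$ and \emph{tiles} $T_z=nz+[w+1,n]^2$, $z\in\Z^2$. The sites outside the tiles form vertical and horizontal \emph{walls} of thickness $w$.

\begin{lemma}\label{L3}
Given $C,c,q_0$ as above and an integer $k\ge0$, the following holds for all large $n$ and all $1\le w\le\log^2n$. Let $\mathcal Z\subset\Z^2$ be such that all $*$-components of $\Z^2\setminus\mathcal Z$ have diameter at most $k$. Let $P$ be a product measure such that
\begin{enumerate}
\item[(a)] every site is black with probability at least $q_0$;
\item[(b)] \eqref{decay} holds whenever $\Lambda(x,r)\subset T_z$ for some $z\in\mathcal Z$;
\item[(c)] every piece of wall of length $2w$ has a black crossing in the short direction with probability at least $n^{-1}\log^3n$.
\end{enumerate}
Then $P$ satisfies the hypothesis of Lemma \ref{L1} with $u=(k+4)n$.
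\end{lemma}

For $w=1$ and large $n$, condition (c) follows from (a).

\begin{proof}(Lemma \ref{L3})
By symmetry it is enough to treat a $3u\times u$ rectangle $U$. Its rows contain $k+3$ consecutive rows of blocks. In these rows take the shortest array of blocks whose first column lies to the left of $U$ and whose last column lies to the right of $U$. The number of blocks is bounded in terms of $k$. Indices outside $\mathcal Z$ cannot form a top-bottom $*$-path in the array. Hence there is a left-right path of indices in $\mathcal Z$ with horizontal and vertical steps.

Let $t=\lceil\log^2n\rceil$ and call $nz+[w+1+t,n-t]^2$ the core of $T_z$. For $z\in\mathcal Z$, all sites of the core are $t$-safe except with probability $n^2Ce^{-ct}$. Apply Lemma \ref{L2}, translated and if necessary transposed, with $h=n-w-2t$. It shows that two consecutive cores on the path are joined within their two blocks by $t$-safe sites, except with probability
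\[
\exp\Bigl(-\kappa\,\frac{\log^3n}{n}\Bigl\lfloor\frac{n-3t}{4t}\Bigr\rfloor\Bigr)=n^{-\kappa/4+o(1)} .
\]
So for large $n$, with probability at least $1-\delta_0$, $U$ has a left-right path of $t$-safe sites. A white top-bottom crossing would meet this path at a site $x$. One of its ends would be at distance at least $(u-1)/2\ge t$ from $x$, which is impossible.
\end{proof}

We now build a picture that appears at a prescribed noise level, and then a way of combining pictures.

\begin{lemma}\label{L4}
For $0<a<b\le b'<1/2$, there is a periodic picture that is invisible on $(0,a]$ and visible on $[b,b']$.
\end{lemma}

\begin{proof}(Lemma \ref{L4})
Let $v_q$ be the $P_q^\emptyset$-probability of a black left-right crossing of a $w\times2w$ rectangle. For large $w$ we have $b^w\le v_b\le e^{-c'w}$, with $c'=c'(b)>0$. Write $a=b^\gamma$, where $\gamma>1$. Every increasing event $E$ depending on finitely many sites satisfies $P^\emptyset_{b^\gamma}(E)\le P^\emptyset_b(E)^\gamma$ \citep[Theorem 2.38]{Grimmett}. Hence $v_a\le v_b^\gamma$. Put
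\[
n=\lceil v_b^{-(1+\gamma)/2}\rceil .
\]
Then $\log n$ is of order $w$, and for large $w$
\begin{equation}\label{choice}
w\le\log^2n,\qquad nv_b\ge v_b^{-(\gamma-1)/2}\ge\log^3n,\qquad
12nv_a\le24v_b^{(\gamma-1)/2}\le\delta_0 .
\end{equation}
Let $K$ be the union of the tiles of the $(n,w)$-mosaic.

For $q\in[b,b']$, apply Lemma \ref{L3} with $\mathcal Z=\Z^2$ and $q_0=b$. Condition (b) holds because $\Z^2$ is visible on $(0,b']$, and (c) holds because $v_q\ge v_b$. So $K$ is visible on $[b,b']$ if $w$ is large.

Let $q\le a$. A black left-right crossing of a $2n\times6n$ rectangle contains a crossing of a fixed $w\times6n$ piece of wall. If this crossing meets at most $2w$ rows, it crosses one of at most $6n$ rectangles of size $w\times2w$. Otherwise it contains a top-bottom crossing of one of at most $6n$ squares of side $w$. Each of these events has probability at most $v_q\le v_a$. The other orientation is the same. By \eqref{choice} and Lemma \ref{L1} with the colours exchanged, $K$ is invisible on $(0,a]$.
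\end{proof}

\begin{lemma}\label{L5}
For $i=0,1,2$, let $K_i$ be a periodic picture that is visible on $A_i$ and invisible on $B_i$, where $A_i,B_i\subset[q_0,1/2)$ and $q_0>0$. Then there is a periodic picture that is visible on $\bigcup_{i<j}(A_i\cap A_j)$ and invisible on $\bigcup_{i<j}(B_i\cap B_j)$.
\end{lemma}

\begin{proof}(Lemma \ref{L5})
Give $z\in\Z^2$ the label $\ell(z)=\lfloor(z_1+3z_2)/2\rfloor\bmod3$. A $*$-step that changes $z_2$ changes $z_1+3z_2$ by $\pm2$, $\pm3$ or $\pm4$, and therefore changes the label. So the $*$-components of each label are horizontal pairs.

Let $K$ agree with $K_{\ell(z)}$ on block $z$ of the $(n,1)$-mosaic. This picture is periodic. For $q\in A_i\cap A_j$, apply Lemma \ref{L3} with $\mathcal Z=\ell^{-1}(\{i,j\})$ and $k=1$. For $q\in B_i\cap B_j$, do the same with the colours exchanged. One large $n$ serves in all six cases.
\end{proof}

\begin{proof}(Theorem \ref{T1})
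I. We may assume that $A$ and $B$ are nonempty, and we consider only noise levels in $A\cup B$. Lemma \ref{L5} provides two operations on periodic pictures $K_0,K_1$. With $K_2=\emptyset$, the result is visible on $A_0\cap A_1$ and invisible on $B_0\cup B_1$. With $K_2=\Z^2$, it is visible on $A_0\cup A_1$ and invisible on $B_0\cap B_1$.

Cover $A$ by finitely many intervals $[b,b']\subset(0,1/2)\setminus B$. For one such interval, choose $0<a<b$ and $b'<a'\le a''<1/2$ with $B\subset(0,a]\cup[a',a'']$. Lemma \ref{L4} gives a picture that is visible on $[b,b']$ and invisible on $(0,a]$. The complement of the picture given by Lemma \ref{L4} for $(b',a',a'')$ is visible on $[b,b']$ and invisible on $[a',a'']$. The first operation combines them into a picture visible on $A\cap[b,b']$ and invisible on $B$. Joining these pictures by repeated use of the second operation gives $K$.

II. Take an integer $k>2/\delta$, and let $\mathcal Z$ be the set of $z$ with at least one coordinate divisible by $k$. In the $(n,1)$-mosaic, put $M=\bigcup_{z\in\mathcal Z}T_z$. Its density is at most $2/k$. If $n$ is large and $K'$ agrees with $K$ on $M$, then Lemma \ref{L3} applies to $P_q^{K'}$ for $q\in A$, and with the colours exchanged for $q\in B$.
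\end{proof}

\begin{proof}(Theorem \ref{T2})
I. \emph{Each of 2 and 3 implies 1.} In case 2,
\[
S=\bigcup_{k\ge1}\ \bigcap_{N\ge k}\{q:\ 1-\beta_N(O_N,q)\le e^{-\varphi(N)/k}\},
\]
and $\beta_N$ is a polynomial in $q$. In case 3, let $\theta(q)$ be the probability that the origin is in an infinite black cluster. By Kolmogorov's zero-one law and the FKG inequality, $S=\{\theta>0\}$. The function $\theta$ is a decreasing limit of polynomials, so the sets $\{\theta\ge1/k\}$ are closed in $(0,1/2)$.

\smallskip
II. Assume 1. We construct disjoint compact sets $A_j,B_j\subset(0,1/2)$ such that
\begin{equation}\label{AB}
\begin{array}{l}
\text{every $q\in S$ lies in all but finitely many $A_j$,}\\
\text{every $q\notin S$ lies in infinitely many $B_j$.}
\end{array}
\end{equation}
Write $S$ as an increasing union of compact sets $F_k$. Let $d_k(q)$ be the distance from $q\in(0,1/2)$ to $F_k\cup\{0,1/2\}$. Enumerate the pairs $(k,i)$ of positive integers by $j$, and put
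\[
B_j=\{2^{-i-1}\le d_k\le2^{-i}\},\qquad
B_j'=\{2^{-i-2}<d_k<2^{-i+1}\},
\]
and $A_j=[1/j,1/2-1/j]\setminus B_j'$. If $q\notin S$, then for every $k$ there is an $i$ with $q\in B_j$. If $q\in S$, then $d_k(q)>0$ for only finitely many $k$, and each such $k$ contributes at most three sets $B'_j$ containing $q$. This proves \eqref{AB}.

By Theorem \ref{T1} there are pictures $K_j$ that are visible on $A_j$ and invisible on $B_j$. Let $C_j,c_j$ be constants valid for both properties.

\smallskip
III. \emph{1 implies 2.} By Proposition \ref{P1} there are $N_1<N_2<\cdots$ such that, for $N\ge N_j$, the object $K_j\cap[1,N]^2$ has $1-\beta_N\le e^{-\varphi(N)}$ on $A_j$ and $\beta_N\le1/j$ on $B_j$. Let $O_N$ be this object when $N_j\le N<N_{j+1}$. By \eqref{AB}, we have exponential accuracy on $S$ and $\liminf\beta_N=0$ off $S$.

\smallskip
IV. \emph{1 implies 3.} We choose integers $R_1\ge10^4$ and $R_{j+1}\ge10R_j$, and let $K$ be any picture that agrees with $K_j$ on $\Omega_j=\{R_j<|x|<R_{j+1}\}$ for every $j$. Put $t_j=\lceil\sqrt{R_j}\rceil$, $\rho(x)=\lfloor\sqrt{|x|}/2\rfloor$ and
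\[
\Omega_j^\circ=\{R_j+t_j<|x|<R_{j+1}-t_{j+1}\}.
\]
The set $\Omega_j^\circ$ is connected, and $\Lambda(x,\rho(x))\subset\Omega_j$ for $x\in\Omega_j^\circ$. If $R_j$ is large enough, then whatever the later radii are, each of the following fails with probability at most $2^{-j}$.
\begin{enumerate}
\item[(i)] For $q\in A_j$: every $x\in\Omega^\circ_j$ is $\rho(x)$-safe. The failure probability is at most $\sum_{|x|>R_j}C_je^{-c_j\rho(x)}$.
\item[(ii)] For $j\ge2$ and $q\in A_{j-1}\cap A_j$: a path of $t_j$-safe sites, all of norm at least $R_j/2$, joins $\Omega_{j-1}^\circ$ to $\Omega_j^\circ$. This is Lemma \ref{L2} with $w=1$, $t=t_j$, $v=q_0=1/j$ and the wall $\{R_j\}\times[1,\lfloor R_j/2\rfloor]$.
\item[(iii)] For $q\in B_j$: no site of norm $2R_j$ has a black path to distance $R_j-1$ from it. The failure probability is at most $16R_jC_je^{-c_j(R_j-1)}$.
\end{enumerate}

An infinite black cluster makes (iii) fail for all large $j$. By \eqref{AB} this has probability zero if $q\notin S$.

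Let $q\in S$. By \eqref{AB} and the Borel--Cantelli lemma, almost surely (i) and (ii) hold for all large $j$. Then there is an unbounded connected set $\Gamma$ in which every site $x$ is $|x|$-safe. A circuit around the origin that passes through $x$ reaches distance $|x|$ from $x$. So no white circuit around the origin meets $\Gamma$. It follows that no white circuit surrounds a box containing the origin and a point of $\Gamma$. If all black clusters were finite, every box would be surrounded by a white circuit. Hence there is an infinite black cluster.
\end{proof}

We turn to Theorem \ref{T3}. From now on $C$ and $c$ denote positive absolute constants that may change from line to line. Put $\Delta=1/2-q$ and $L=L(q)$. Let $\mathcal M_q$ be the class of product measures in which the \emph{parameter} of each site, its probability of being black, lies in $[q,1-q]$. Let $\pi(r,R)$ be the probability at parameter $1/2$ that four paths of alternating colours cross the annulus $\{r\le|x|\le R\}$, and let $\pi(R)=\pi(1,R)$. We need the following known estimates, in which $\alpha\in(0,1)$ is an absolute constant.

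\begin{enumerate}
\item[(F1)] Let $P\in\mathcal M_q$ and $1\le r\le R\le L$. An annulus with radii $r,R$ and any centre is crossed by a path of a given colour with probability at most $C(r/R)^\alpha$, and by four alternating paths with probability at most $C\pi(r,R)$ \citep[Sections 3.2, 4.3 and 6.1]{Nolin}.
\item[(F2)] $c\,\pi(R)\le\pi(r)\pi(r,R)\le C\pi(R)$ and $c(r/R)^{2-\alpha}\le\pi(r,R)\le C(r/R)^{1+\alpha}$. See \citet[Sections 4.5 and 5]{Nolin}; the exact exponent is $5/4$ \citep{SW}.
\item[(F3)] $c\le\Delta L^2\pi(L)\le C$ for $1/4\le q<1/2$. See \citet{Kesten87} and \citet[Section 7.3]{Nolin}.
\item[(F4)] For each $k$ there are $C_k,c_k>0$ such that, for all $q$ and $n$, an $n\times kn$ rectangle has a black left-right crossing with $P_q^\emptyset$-probability at most $C_ke^{-c_kn/L}$ \citep[Section 7.4]{Nolin}.
\end{enumerate}

We also need two results of \citet{SS}. Draw $\T$ as the regular triangular lattice, so that rectangles become parallelograms, and colour the hexagon around each site. A \emph{quad} $Q$ is an embedding of $[0,1]^2$ in the plane, and $\boxminus_Q$ is the event that a connected black subset of its image joins its left and right sides. A colouring is identified with the set of quads it crosses. This is a point of a compact metrizable space, whose Borel $\sigma$-field is generated by the events $\boxminus_Q$.

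Let $\mu_n$ be product measures, not necessarily homogeneous, on lattices with mesh tending to $0$. Suppose that their one-arm and four-arm probabilities are at most $C(r/R)^\alpha$ and $C(r/R)^{1+\alpha}$ in all annuli with radii between the mesh and a fixed constant. This implies Assumptions 1.1 of that paper. If $\mu_n\to\mu$ weakly, then:

\begin{enumerate}
\item[(S1)] Each $\boxminus_Q$ has a $\mu$-null boundary, and $\mu_n(\boxminus_{Q_n}\triangle\boxminus_Q)\to0$ whenever $Q_n\to Q$ uniformly \citep[Lemma 5.1 and its proof, based on Lemma A.1]{SS}.
\item[(S2)] For any parallelogram $D$, each $\boxminus_Q$ belongs, up to a $\mu$-null set, to the $\sigma$-field generated by the crossing events of quads disjoint from $\partial D$ \citep[Theorem 1.19; see also Proposition 4.1]{SS}.
\end{enumerate}

The main step is to show that near-critical crossings see only local averages of the parameter.

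\begin{proposition}\label{P2}
Fix $\lambda>0$. Let $q_n\to1/2$, $L_n=L(q_n)$, and let $m_n=o(L_n)$ be positive integers. Let $R_n'\subset R_n$ be nonempty rectangles with sides at most $\lambda L_n$, such that $\Lambda(x,L_n)\subset R_n$ for all $x\in R_n'$. Let $P_n,P_n'\in\mathcal M_{q_n}$ have parameters $p_n,p_n'$ that agree outside $R_n'$ and satisfy
\begin{equation}\label{avg}
\sum_{x\in G}p_n(x)\ge\sum_{x\in G}p_n'(x)
\qquad\text{for every $m_n\times m_n$ square $G\subset R_n'$.}
\end{equation}
If $H_n$ is the event that $R_n$ has a black left-right crossing, then
\[
\liminf_{n\to\infty}\ \bigl(P_n(H_n)-P_n'(H_n)\bigr)\ge0 .
\]
\end{proposition}

We first show that one part of the configuration can be slid against the rest without affecting the crossing. For a square $D$, a site $x\in D$ and $v\in\Z^2$, let $x\oplus v$ denote addition in $D$ regarded as a torus. For a colouring $\omega$, define $\omega^v$ by $\omega^v(x\oplus v)=\omega(x)$ for $x\in D$, and $\omega^v=\omega$ off $D$. Let $f_n$ be the indicator of $H_n$.

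\begin{lemma}\label{L6}
In the setting of Proposition \ref{P2}, let $D_n\subset R_n'$ be squares of side $(s+o(1))L_n$ with $s>0$. Let $|v_n|=o(L_n)$, and let $P_n^\circ\in\mathcal M_{q_n}$ have parameter $1/2$ on $D_n$. Then
\[
P_n^\circ\bigl(f_n(\omega)\ne f_n(\omega^{v_n})\bigr)\to0 .
\]
\end{lemma}

\begin{proof}(Lemma \ref{L6})
Move a corner of $R_n$ to the origin and rescale by $1/L_n$. By compactness, it is enough to treat a subsequence along which $R_n$ converges to a quad $Q_0$, $D_n$ converges to a parallelogram $D$, and $P^\circ_n$ converges weakly to some $\mu$. By (F1) and (F2), statements (S1) and (S2) apply.

Let $\zeta>0$. By (S2), there are quads $Q_1,\dots,Q_k$ disjoint from $\partial D$, and a Boolean function $g$ of their crossing events, such that $\mu(g\ne\mathbf 1_{\boxminus_{Q_0}})<\zeta$. By (S1), $P^\circ_n(g\ne f_n)<\zeta$ for large $n$. Since $\omega^{v_n}$ also has law $P_n^\circ$,
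\[
P_n^\circ\bigl(f_n(\omega)\ne f_n(\omega^{v_n})\bigr)\le
2\zeta+P_n^\circ\bigl(g(\omega)\ne g(\omega^{v_n})\bigr).
\]
Each $Q_i$ is at positive distance from $\partial D$. Let $n$ be large. If $Q_i$ lies outside $D$, the two colourings agree on it. If it lies inside, then $\omega^{v_n}$ crosses $Q_i$ exactly when $\omega$ crosses $Q_i-v_n/L_n$. So the last probability tends to $0$ by (S1), and $\zeta$ is arbitrary.
\end{proof}

The sequences $D_n$, $v_n$ and $P_n^\circ$ are arbitrary. Hence the convergence is uniform over the position of $D_n$, over $P_n^\circ$ and over $|v_n|\le m_n$.

\begin{proof}(Proposition \ref{P2})
We drop the index $n$. Fix $s\in(0,1/4)$ and let $r=m\lfloor sL/m\rfloor$, so that $sL/2\le r\le sL$ for large $n$. Starting from a corner, pack $R'$ with $r\times r$ squares, called cells. There are at most $4\lambda^2s^{-2}$ cells, and at most $2\lambda sL^2$ sites are left over. We pass from $p$ to $p'$ one cell at a time, and finally on the leftover sites. All intermediate measures lie in $\mathcal M_q$.

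\smallskip
I. \emph{Pivotal estimates.} Let $\partial_xf$ be the value of $f$ with $x$ black minus its value with $x$ white. It is the indicator that $x$ is pivotal, and its mean is the derivative of the probability of $H$ in the parameter of $x$. A pivotal site has four alternating arms to the sides of $R$. So by (F1), for $x\in R'$ and any $\hat P\in\mathcal M_q$,
\begin{equation}\label{one}
\hat P(\partial_xf=1)\le C\pi(L).
\end{equation}
By (F3), the leftover sites therefore change the probability of $H$ by at most $C\lambda s$.

Let $x\ne y$ lie in one cell $D$, and let $d=|x-y|$. Let $J_{xy}$ be the event that $x$ is pivotal for some colour of $y$, and $y$ is pivotal for some colour of $x$. On $J_{xy}$ there are four alternating arms in three disjoint annuli: around $x$ and around $y$ with radii $1,\lfloor d/3\rfloor$, and around $x$ with radii $2d,L$. For $d<6$ we omit the first two. By (F1) and (F2),
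\[
\hat P(J_{xy})\le C\pi(d)^2\pi(d,L)\le C\pi(d)\pi(L)\le C\pi(L)^2(L/d)^{2-\alpha}.
\]
There are $8d$ sites at distance $d$ from $x$. Summing over $d\le r$ and $x\in D$, and using (F3), we get
\begin{equation}\label{two}
\Delta^2\sum_{x\ne y\in D}\hat P(J_{xy})\le
C\Delta^2\pi(L)^2L^{2-\alpha}r^{2+\alpha}\le Cs^{2+\alpha}.
\end{equation}
Let $X=\sum_{x\in D}\partial_xf$. If $x$ and $y$ are both pivotal then $J_{xy}$ occurs, so \eqref{one} and \eqref{two} give
\begin{equation}\label{second}
\Delta^2\hat E X^2\le C .
\end{equation}

II. \emph{Expansion in one cell.} Let $P_1$ and $P_2$ be the measures just before and just after the cell $D$ is changed. They have parameters $p$ and $p'$ on $D$, and agree elsewhere. Let $P^\circ$ agree with them off $D$ and have parameter $1/2$ on $D$. Put $I_x=E^\circ\partial_xf$.

Interpolate the parameters linearly from $P^\circ$ to $P_1$, or to $P_2$. Each parameter moves by at most $\Delta$, and $|\partial_x\partial_yf|\le\mathbf 1_{J_{xy}}$. So \eqref{two} bounds the second derivative of the probability of $H$ along the interpolation. By Taylor's formula,
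\begin{equation}\label{taylor}
\Bigl|P_1(H)-P_2(H)-\sum_{x\in D}\bigl(p(x)-p'(x)\bigr)I_x\Bigr|\le Cs^{2+\alpha}.
\end{equation}

III. \emph{The function $I$ varies slowly.} Let $|v|<m$, $f^v(\omega)=f(\omega^v)$ and $E_v=\{f\ne f^v\}$. We have $\partial_xf^v(\omega)=(\partial_{x\oplus v}f)(\omega^v)$. So, under $P^\circ$, the mean of $\partial_xf^v$ is $I_{x\oplus v}$, and $X^v=\sum_{x\in D}\partial_xf^v$ has the law of $X$.

The event $\{\partial_xf\ne\partial_xf^v\}$ does not depend on the colour of $x$. When it occurs, at least one of the two equally likely colours of $x$ makes $E_v$ occur. Hence
\[
|I_x-I_{x\oplus v}|\le P^\circ(\partial_xf\ne\partial_xf^v)
\le2E^\circ\bigl[(\partial_xf+\partial_xf^v)\mathbf 1_{E_v}\bigr].
\]
Sum over $x$. The Cauchy--Schwarz inequality, \eqref{second} and Lemma \ref{L6} give
\[
\Delta\sum_{x\in D}|I_x-I_{x\oplus v}|\le2\Delta E^\circ\bigl[(X+X^v)\mathbf 1_{E_v}\bigr]
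\le CP^\circ(E_v)^{1/2}=o(1),
\]
uniformly in $v$ and in the cell. Partition $D$ into $m\times m$ squares, and let $\bar I_x$ be the mean of $I$ over the square containing $x$. Then
\begin{equation}\label{smooth}
\Delta\sum_{x\in D}|I_x-\bar I_x|\le
\frac{\Delta}{m^2}\sum_{|v|<m}\ \sum_{x\in D}|I_x-I_{x\oplus v}|=o(1).
\end{equation}

IV. Since $\bar I$ is nonnegative and constant on each of these squares, \eqref{avg} gives $\sum_{x\in D}(p(x)-p'(x))\bar I_x\ge0$. Also $|p-p'|\le2\Delta$. So \eqref{taylor} and \eqref{smooth} imply $P_1(H)-P_2(H)\ge-Cs^{2+\alpha}-o(1)$. Adding over the cells and the leftover sites,
\[
\liminf_n\ \bigl(P_n(H_n)-P_n'(H_n)\bigr)\ge-C\lambda^2s^\alpha-C\lambda s .
\]
Now let $s\to0$.
\end{proof}

\begin{proof}(Theorem \ref{T3})
I. Put $q'=1/2-2\delta\Delta\in(q,1/2)$ and $L'=L(q')\ge L$. By (F2), $L'^2\pi(L')\ge cL^2\pi(L)(L'/L)^\alpha$. Applying (F3) at $q$ and at $q'$, we get $L'\le C_\delta L$ for $q\ge1/4$, where $C_\delta$ depends only on $\delta$. By (F4) and duality, we can therefore fix an integer $\nu=\nu(\delta)\ge4$ such that, with $u=\nu L$ and $q\ge1/4$,
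\begin{equation}\label{homog}
\begin{array}{l}
\text{at constant parameter $1-q'$, a $(3u+2L)\times(u-2L)$ rectangle}\\
\text{has a black left-right crossing with probability at least $1-\delta_0/2$.}
\end{array}
\end{equation}

We claim that, if $\eta$ is small enough, then for all $q$, $m$ and $K$ as in part 1 the measure $P^K_q$ satisfies the hypothesis of Lemma \ref{L1} with this $u$. This will prove part 1. Suppose not. Then there is a sequence of counterexamples with $m/L\to0$, and hence $q\to1/2$. After translating and possibly transposing $K$, in each of them the rectangle $U=[1,3u]\times[1,u]$ has a black left-right crossing with $P_q^K$-probability less than $1-\delta_0$. Put
\[
R=[1-L,3u+L]\times[1,u],\qquad R'=[1,3u]\times[L+1,u-L].
\]
Let $P$ have the parameters of $P_q^K$ on $U$ and parameter $1-q'$ elsewhere. Let $P'$ be obtained from $P$ by changing the parameter to $1-q'$ on $R'$. The mean parameter of $P$ over an $m\times m$ square in $R'$ is at least
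\[
(1/2+\delta)(1/2+\Delta)+(1/2-\delta)(1/2-\Delta)=1-q' .
\]
So Proposition \ref{P2} applies to the event $H$ that $R$ has a black left-right crossing.

Such a crossing contains a crossing of $U$, so $P(H)<1-\delta_0$. Under $P'$, all of $[1-L,3u+L]\times[L+1,u-L]$ has parameter $1-q'$, so $P'(H)\ge1-\delta_0/2$ by \eqref{homog}. This contradicts Proposition \ref{P2}.

\smallskip
II. Part 2 is part 1 applied to the complement of $K$.

\smallskip
III. Let $k=\lceil2/\delta\rceil$, $w=\nu'L$ and $m=kw$, where $\nu'$ is a positive integer. Let $K$ be the union of the tiles of the $(m,w)$-mosaic. It occupies a fraction $(1-1/k)^2\ge1-\delta$ of every $m\times m$ square. A short black crossing of a $2m\times6m$ rectangle crosses a fixed $w\times6kw$ piece of wall. By (F4) this has probability at most $C_{6k}e^{-c_{6k}\nu'}$, which is at most $\delta_0$ for a suitable $\nu'=\nu'(\delta)$. The other orientation is the same. By Lemma \ref{L1} with the colours exchanged, $K$ is invisible at $q$. This proves part 3 with $\eta'=k\nu'$.
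\end{proof}

\begin{proof}(Corollary \ref{C1})
By \eqref{flip}, the extra step produces a noise level $\tilde q\in[q_*,1/2)$, so $m\le\eta L(\tilde q)$. Let $\varphi\ge m$ and put $K=O\cup(\Z^2\setminus G)$. The intersection of $G$ with any $m\times m$ square is contained in an $m\times m$ subsquare of $G$. Hence $K$ omits at most $(1/2-\delta)m^2$ pixels of every $m\times m$ square. By Theorem \ref{T3}, $K$ is visible at $\tilde q$, with constants that do not depend on $O$ or $N$. Apply part 1 of Proposition \ref{P1} to $K$, and part 2 to the empty picture.
\end{proof}

\end{document}
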